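\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\spr}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A note on the nonexistence of smooth transformations for Tikhonov
functionals with total variation penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

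\begin{document}
\maketitle

\begin{abstract}
The Nemytskii operator $x\mapsto x\abs{x}$ turns a Tikhonov functional with
$\ell^1$ penalty into one with a quadratic penalty and a Lipschitz continuous
gradient. This change of variables is stable, i.e., uniformly continuous on
bounded sets in both directions. We prove that total variation in two or more
dimensions admits nothing of the kind. No stable transformation to a Hilbert
space has a uniformly continuous derivative, and none gives the
Rudin--Osher--Fatemi functional a Lipschitz continuous gradient for all data.
This holds even for nonlocal and approximate transformations with arbitrarily
many variables. In particular, no dictionary of any size allows stable $\ell^1$
coding in the total variation norm. On grids, the unavoidable loss lies between
two powers of the logarithm of the resolution. For weighted total variation in
three dimensions, already stability with uniform constants is impossible.
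\end{abstract}

\section{Introduction}

This paper is concerned with the recovery of an image $u$ on $\Omega=(0,1)^d$
from a linear equation
\begin{equation}\label{eq_Au}
  Au=y\,,
\end{equation}
where the possibly noisy data $y$ belong to a Hilbert space $Y$. In denoising,
deblurring, and tomography, one often expects $u$ to be close to piecewise
constant, so that its gradient is sparse. One then minimizes the Tikhonov
functional
\begin{equation}\label{eq_T}
  \mathcal{T}_{\alpha,y}(u):=\norm{Au-y}^2+\alpha\TV(u)\,,
\end{equation}
which is not differentiable. For an $\ell^1$ penalty, this difficulty can be
removed by a substitution $u=N(x)$, which leads to
\begin{equation}\label{eq_J}
  \cJ_{\alpha,y}(x):=\norm{AN(x)-y}^2+\alpha\norm{x}^2
\end{equation}
on a Hilbert space $H$, see \cite{Zarzer,RZ}. Hinterer, Hubmer, and Ramlau
\cite{HHR} introduced approximate substitutions with better smoothness and
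applied them to tomography. The appeal of the approach is that one operator $N$
serves all $A$ and $y$, and that it makes the Hilbert space methods for smooth
nonlinear problems available in infinite dimensions.

It is therefore natural to ask whether the approach extends from sparse
coefficients to sparse gradients. For $d=1$ it does. We show that for $d\geq2$ it
does not, and that it fails already at the first derivative. If $N$ has a right
inverse and both maps are uniformly continuous on bounded sets, then $N'$ cannot
be uniformly continuous, and even for denoising, \eqref{eq_J} cannot have a
Lipschitz continuous gradient for all data (Theorem~\ref{thm_main}). For a
suitable compact operator $A$, the obstruction persists without any continuity of
$N$, provided that the right inverse is as regular as in the $\ell^1$ case
(Theorem~\ref{thm_operator}). For weighted penalties, uniform continuity alone
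leads to a contradiction (Theorem~\ref{thm_graph}).

The outline is as follows. Section~\ref{sect_TV} fixes the setting, and
Section~\ref{sect_earlier} reviews earlier work. In Section~\ref{sect_main}, we
define a general class of transformations and prove the nonexistence results.
Section~\ref{sect_discrete} treats discretized penalties, and
Section~\ref{sect_conclusion} summarizes what has been shown and what remains
open.

\section{Total Variation Regularization}\label{sect_TV}

The functional \eqref{eq_T} with $A=I$ and $Y=L^2(\Omega)$ goes back to Rudin,
Osher, and Fatemi \cite{ROF}, and its regularization properties for general $A$
were studied in \cite{AV}. Since constants are not penalized, we work in the
spaces
\[
  X:=\Big\{u\in BV(\Omega):\int_\Omega u=0\Big\}\,,\qquad
  W:=X\cap W^{1,1}(\Omega)\,,
\]
normed by $\TV(u):=\abs{Du}(\Omega)$. By $X_n\subset X$ we denote the functions
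which are constant on the cells of the uniform grid of mesh size $1/n$. On $X_n$,
the norm $\TV$ is the usual anisotropic finite difference penalty. The closed
unit ball of a normed space $Z$ is denoted by $B_Z$, and all spaces are real. We
say that a functional on a Hilbert space has a \emph{Lipschitz gradient} if it is
finite and Fr\'echet differentiable, and if its gradient is Lipschitz continuous
on bounded sets. Unless stated otherwise, $d\geq2$.

\section{Transformations of Tikhonov functionals}\label{sect_earlier}

Substitutions leading to a quadratic penalty were used for maximum entropy
regularization in \cite{EL} and for $\ell^p$ penalties in \cite{Zarzer,RZ}. For
$p=1$, one takes $N:\ell^2\to\ell^1$, $N(x)=x\abs{x}$. With $M:=N^{-1}$, there
holds
\begin{equation}\label{eq_l1}
  \norm{N'(x)-N'(\tilde x)}\leq2\norm{x-\tilde x}_2\,,\qquad
  \norm{M(u)-M(v)}_2^2\leq2\norm{u-v}_1\,.
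\end{equation}
The same is true on every space $L^1(\mu)$, and hence on $W$ if $d=1$. The twice
differentiable approximations $N_\varepsilon$ of \cite{HHR} retain the first
bound. Further smooth reformulations arise from the Hadamard parametrization
\cite{Hoff}. The inverse matters for minimization as well, since a
parametrization maps local minimizers to local minimizers for all cost functions
precisely if it is open \cite[Theorem~2.3]{LKB}. For a bijection, uniform
continuity of the inverse is the quantitative form of this condition.

For total variation, the substitution $\nabla u=x\abs{x}$ leaves a nonlinear
constraint on $x$ as soon as $d\geq2$. Poon and Peyr\'e \cite{PP} handle such a
constraint by an inner minimization involving $A$ and $y$. They obtain a
differentiable functional, which is not of the form \eqref{eq_J}. One can also
smooth the penalty \cite{AV} or use nonsmooth Newton methods \cite{GHK}.

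In Banach space theory, $x\mapsto x\abs{x}$ is called the Mazur map. Uniformly
continuous analogues exist for all spaces of finite cotype with an unconditional
basis \cite{OS} and for many Banach lattices, see \cite[Chapter~9]{BL}. These
results do not apply here, because $W$ is not isomorphic to a complemented
subspace of an $L^1$-space, nor to a Banach lattice \cite{Kis,PW}. The latter
theorems are the closest predecessors of our results. They exclude a
\emph{linear} reduction of total variation to an $L^1$-norm. To our knowledge,
nonlinear transformations have not been excluded before.

Some of our tools are borrowed. Orthogonal expansions and noise operators on
product spaces are standard \cite{OD}, and evaluating a multilinear expansion at
different random variables is the device behind the invariance principle
\cite{MOO}. Superpositions of small perturbations on many scales are familiar
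from matching theory \cite{LS}. The proof of Theorem~\ref{thm_graph} adapts to
graphs the strategy of the counterexamples to extension properties in
\cite{JL,Kalton}.

\section{Limits of the Transformation Approach}\label{sect_main}

In order to include approximate and overparametrized substitutions, we use the
following

\begin{definition}\label{def_trafo}
A \emph{transformation} for a normed space $Z$ consists of a Hilbert space $H$
and maps $N:H\to Z$ and $M:B_Z\to H$ such that $M(0)=0$ and, for some $\theta<1$,
\begin{equation}\label{eq_theta}
  \norm{N(M(u))-u}\leq\theta\qquad\text{for all }u\in B_Z\,.
\end{equation}
It is \emph{stable} if $M$ and $N$ are uniformly continuous on bounded sets. It
is \emph{smooth} if $N$ has a Fr\'echet derivative which is uniformly continuous
on bounded sets. A family of transformations has these properties
\emph{uniformly} if $\theta$ and the respective moduli of continuity can be
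chosen the same for all its members.
\end{definition}

We require neither that $N$ be injective nor that it reproduce the penalty
exactly. By \eqref{eq_l1}, the space $\ell^1$ has a stable and smooth
transformation with $\theta=0$. Two convenient normalizations are provided by

\begin{lemma}\label{lem_normal}
Let $(N,M)$ be a stable transformation and let $\theta_0>0$. Then there is a pair
$(N,M)$, not necessarily with $M(0)=0$, which satisfies \eqref{eq_theta} with
$\theta\leq\theta_0$, such that $\norm{M}\leq1$ and both maps are bounded and
uniformly continuous on their whole domains. Moreover:
\begin{enumerate}
\item If the original transformation is smooth, then $N'$ is bounded and
uniformly continuous on $H$.
\item If the original functionals $\cJ_{\alpha,y}$ have a Lipschitz gradient for
all $y\in Y$, then there is an $L$ such that, for all $y$, the gradient of
$\spr{AN(\cdot),y}$ is Lipschitz continuous on $H$ with constant $L\norm{y}$.
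\end{enumerate}
Uniform stability and smoothness of a family are preserved.
\end{lemma}
\begin{proof}
If $\theta>\theta_0$, set $u_0:=u$ and
$u_{i+1}:=(u_i-N(M(u_i)))/\theta\in B_Z$. Replace $H$ by $H^k$, $M(u)$ by
$(M(u_i))_{i<k}$, and $N$ by $(x_i)_{i<k}\mapsto\sum_{i<k}\theta^iN(x_i)$. The
error becomes $\norm{\theta^ku_k}\leq\theta^k$. Uniformly continuous maps are
bounded on bounded convex sets, so that $\norm{M}\leq1$ after rescaling $H$.
Finally, multiply $N$ by a smooth, compactly supported function of $\norm{x}^2$
which equals one on $B_H$. This proves everything except the second item.

For that item, note that
$2\spr{AN(\cdot),y}=\cJ_{\alpha,0}-\cJ_{\alpha,y}+\norm{y}^2$ has a Lipschitz
gradient. After the above modifications, $y\mapsto\spr{AN(\cdot),y}$ is therefore
a linear map from $Y$ into the Banach space of bounded functions on $H$ with
bounded and globally Lipschitz continuous gradient. Its graph is closed, because
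each point value depends continuously on $y$. Hence it is bounded.
\end{proof}

We will use repeatedly that if $\Phi$ is bounded and uniformly continuous, then
for every $\kappa>0$ there is a $C_\kappa$ with
\begin{equation}\label{eq_uc}
  \norm{\Phi(p)-\Phi(q)}\leq\kappa+C_\kappa\norm{p-q}\,.
\end{equation}

Transformations will be tested on random images with sparse coefficients. Let
$\cA$ be a finite set and let $\rho,\tau\in\{\frac12,\frac13,\dots\}$. By
$\xi=(\xi_a)_{a\in\cA}$ we denote independent variables in $\{0,1\}$ with mean
$\rho$. The vector $\xi'$ is obtained from $\xi$ by drawing each coordinate anew,
independently with probability $\tau$. A smooth function responds in nearly the
same way to sparse and to dense perturbations of its argument, which is made
precise in

\begin{proposition}\label{prop_key}
Let $x:\{0,1\}^{\cA}\to H$ and $\Delta:=\E\norm{x(\xi)-x(\xi')}^2$. Then
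$\Delta\leq2\,\E\norm{x(\xi)}^2$, and there is a random element $z$ of $H$ with
\begin{equation}\label{eq_z}
  \E[z\,|\,\xi]=\E[x(\xi')\,|\,\xi]\,,\quad
  \E\norm{z-x(\xi)}^2\leq\Delta\,,\quad
  \E\norm{z}^2\leq\E\norm{x(\xi)}^2\,,
\end{equation}
which has the following property. If $f_a:H\to\R$, $a\in\cA$, are differentiable
with $\norm{\nabla f_a(p)-\nabla f_a(q)}\leq\kappa+\Lambda\norm{p-q}$ for all
$p,q\in H$, then
\begin{equation}\label{eq_key}
  \E\sum_a(\xi_a-\rho)f_a(z)\leq
  \sqrt{\frac{\rho}{\tau}}\;\E\sum_a\abs{f_a(z)}
  +\kappa\sqrt{\frac{\rho\abs{\cA}\Delta}{\tau}}
  +\frac{2\Lambda\Delta}{\tau}\,.
\end{equation}
\end{proposition}
\begin{proof}
Let $\sigma:=\sqrt{\rho(1-\rho)}\leq\frac12$ and $\chi_a:=(\xi_a-\rho)/\sigma$.
The products $\prod_{a\in S}\chi_a$, $S\subset\cA$, form an orthonormal basis of
the functions of $\xi$. Thus $x(\xi)=\sum_Sx_S\prod_{a\in S}\chi_a$ with
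$x_S\in H$, and
\begin{equation}\label{eq_noise}
\begin{split}
  \E[x(\xi')\,|\,\xi]&=\sum_S(1-\tau)^{\abs{S}}x_S\prod_{a\in S}\chi_a\,,\\
  \Delta&=2\sum_S\big(1-(1-\tau)^{\abs{S}}\big)\norm{x_S}^2\,.
\end{split}
\end{equation}
With additional independent uniform signs $r_a$, we define
\[
  \zeta_a:=(1-\tau)\chi_a+\sqrt\tau\,r_a\,,\qquad
  z:=\sum_Sx_S\prod_{a\in S}\zeta_a\,.
\]
The $\zeta_a$ are independent and centered, and their variance
$\nu=1-\tau+\tau^2$ lies in $[1-\tau,1-\tau/2]$. Now \eqref{eq_z} follows from
\eqref{eq_noise}, from $\E\norm{z}^2=\sum_S\nu^{\abs{S}}\norm{x_S}^2$, and from
\[
  \E\norm{z-x(\xi)}^2
  =\sum_S\big(1-2(1-\tau)^{\abs{S}}+\nu^{\abs{S}}\big)\norm{x_S}^2\,.
\]
Write $z=z_a+\zeta_ad_a$, where $z_a$ and $d_a$ do not depend on $(\xi_a,r_a)$.
Since $k\nu^{k-1}\leq\frac{1-\nu^k}{1-\nu}\leq\frac2\tau(1-(1-\tau)^k)$, we get
\begin{equation}\label{eq_infl}
  \sum_a\E\norm{d_a}^2=\sum_S\abs{S}\nu^{\abs{S}-1}\norm{x_S}^2
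  \leq\Delta/\tau\,.
\end{equation}
Fix all variables except $(\xi_a,r_a)$, denote the remaining expectation by
$\E_a$, and set $\varphi(w):=f_a(z_a+wd_a)$. Changing $\xi_a$ moves $\zeta_a$ by
$(1-\tau)/\sigma$, and changing $r_a$ moves it by $2\sqrt\tau$. Hence, by the
mean value theorem,
\[
  \E_a(\xi_a-\rho)\varphi(\zeta_a)=\sigma(1-\tau)q_1\,,\qquad
  \E_a\,r_a\varphi(\zeta_a)=\sqrt\tau\,q_2\,,
\]
where $q_1$ and $q_2$ are averages of values of $\varphi'$ on a common interval
of length $(1-\tau)/\sigma+2\sqrt\tau\leq2/\sigma$. Consequently,
$\abs{q_1-q_2}\leq\norm{d_a}(\kappa+2\Lambda\norm{d_a}/\sigma)$, and therefore
\[
  \E_a(\xi_a-\rho)f_a(z)\leq\frac{\sigma}{\sqrt\tau}\,\E_a\abs{f_a(z)}
  +\sigma\kappa\norm{d_a}+2\Lambda\norm{d_a}^2\,.
\]
Taking expectations and summing over $a$, we obtain \eqref{eq_key} from
$\sigma\leq\sqrt\rho$, the Cauchy--Schwarz inequality, and \eqref{eq_infl}.
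\end{proof}

Next, we construct the test images. We denote the first two coordinates in
$\Omega$ by $(t,s)$, and all functions and sets below are constant in the
remaining ones. The building blocks are long and thin. Their long sides overlap,
so that the jumps there largely cancel, while their short sides can be read off
separately.

\begin{definition}\label{def_cells}
Let $K=4^k$ with $k\geq1$, let $G:=K^2/(\rho\tau)$, and let $J:=k+G$. Divide the
range $(0,1)$ of $s$ into consecutive open intervals $R_0,\dots,R_{2^J}$, called
rows, as follows. If $i$ is an odd multiple of $2^{J-j}$ with $1\leq j\leq J$,
then $R_i$ has \emph{generation} $j$ and length $4^{-j}$. These lengths add up to
$\frac12(1-2^{-J})$, and $R_0$ and $R_{2^J}$ share the rest equally. Within each
generation, give the rows alternating signs $\varsigma_i$. For $R_i$ of
generation $j$, let
\[
  \phi_i(s):=\max\{0,\,1-2^{j-J}\abs{i'-i}\}\qquad\text{for }s\in R_{i'}\,.
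\]
A \emph{cell} is a set $a=I\times R_i$, where $R_i$ has generation
$j\in\{k+1,\dots,J\}$ and $I\subset(0,1)$ is an open dyadic interval of length
$K4^{-j}$. With the Haar function $h_I$, which equals $\pm1$ on the two halves of
$I$, we set
\[
  u_a(t,s):=\varsigma_i2^{-j}h_I(t)\phi_i(s)\,,\qquad
  \ell_a(v):=\frac{\varsigma_i}{\abs{I}}\int_ah_I\,v\,.
\]
These pairs form the \emph{cell system}. The \emph{layer system} consists of the
$G$ pairs obtained by summing $u_a$ and $\ell_a$ over all cells of one
generation. In both cases, we write $(u_a,\ell_a)_{a\in\cA}$ and
$\ell_\xi:=\sum_a(\xi_a-\rho)\ell_a$.
\end{definition}

Note that $u_a\in X_n$ for $n=4^J$. The functionals are individually small and
jointly bounded, as we show in

\begin{lemma}\label{lem_ell}
For both systems and all $v\in X$, we have
\begin{equation}\label{eq_sum}
  \abs{\ell_\xi(v)}\leq\sum_a\abs{\ell_a(v)}\leq\tfrac12\TV(v)\,.
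\end{equation}
Furthermore, $\abs{\ell_a(v)}\leq K^{-1/2}\norm{v}_{L^2}$ for the cell system,
and $\abs{\ell_a(v)}\leq K^{-1}\TV(v)$ for the layer system.
\end{lemma}
\begin{proof}
The function $h_I$ is the derivative of a tent function of height $\abs{I}/2$.
Integration by parts thus gives $\abs{\ell_a(v)}\leq\frac12\abs{D_tv}(a)$ for
every cell. Since the cells are disjoint, \eqref{eq_sum} follows. The
$L^2$-norm of a cell functional is $(\abs{R_i}/\abs{I})^{1/2}=K^{-1/2}$.

Now let $v_i$ be the average of $v$ over $s\in R_i$. The functional of layer $j$
equals $K^{-1}\sum_i\varsigma_i\int hv_i$, where $h=\sum_Ih_I$ has modulus one
and $i$ runs through the $2^{j-1}$ rows of generation $j$. Group these rows into
consecutive pairs. Each pair $i,i'$ has opposite signs, and
$\norm{v_i-v_{i'}}_{L^1}$ is at most the mass of $\abs{D_sv}$ in the open strip
spanned by the two rows. These strips are disjoint, which proves the last bound.
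\end{proof}

The cancellation along the long sides is exploited in the following

\begin{proposition}\label{prop_images}
Let $c_0:=10^{-3}$. For both systems, and for both $Z=X_{4^J}$ and $Z=W$, there
is a map $V:\{0,1\}^{\cA}\to B_Z$ with
\begin{equation}\label{eq_V}
  \E\TV\big(V(\xi)-V(\xi')\big)\leq\tau\,,\qquad
  \E\,\ell_\xi(V(\xi))\geq c_0\,.
\end{equation}
\end{proposition}
\begin{proof}
Set $m_a:=\ell_a(u_a)$. Generation $j$ has $8^j/(2K)$ cells, each with
$m_a=8^{-j}$. The support of the corresponding $\phi_i$ consists of $2^{l-j}$
rows of each generation $l\geq j$, whence $\int\phi_i\leq2\cdot4^{-j}$. Since
$h_I$ has variation at most $4$, both systems satisfy
\begin{equation}\label{eq_m}
  m_a\leq\frac1{2K}\,,\qquad\sum_am_a=\frac G{2K}\,,\qquad
  \abs{D_tu_a}(\Omega)\leq8m_a\,.
\end{equation}
Consider $u=\sum_ac_au_a$ with independent centered $c_a$ such that
$\E\abs{c_a}\leq p$ and $\E c_a^2\leq p$. The measure $D_su$ is carried by the
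$2^J$ interfaces between consecutive rows. At almost every point of an interface,
exactly one $u_a$ of each generation jumps, and it jumps by $\pm2^{-J}$. Hence
the jump of $u$ has second moment at most $4^{-J}pG$, and Minkowski's inequality
yields
\[
  \big(\E\abs{D_su}(\Omega)^2\big)^{1/2}\leq\sqrt{pG}\,.
\]
By \eqref{eq_m}, the bound $8\sum_am_a\abs{c_a}$ for $\abs{D_tu}(\Omega)$ has
mean at most $4pG/K$ and standard deviation at most $4\sqrt{pG}/K\leq\sqrt{pG}$.
Altogether,
\begin{equation}\label{eq_random}
  \big(\E\TV(u)^2\big)^{1/2}\leq2\sqrt{pG}+4pG/K\,.
\end{equation}
We now define
\[
  U(\xi):=\frac{K}{100\rho G}\sum_a(\xi_a-\rho)u_a\,,\qquad
  V:=\frac{U}{\max\{1,\TV(U)\}}\,.
\]
Using \eqref{eq_random} with $p=2\rho$ and $p=2\rho\tau$, and recalling that
$\rho G=K^2/\tau$, we find
\[
  \big(\E\TV(U)^2\big)^{1/2}\leq\frac{2\sqrt{2\tau}+8}{100}\leq\frac1{10}\,,
  \qquad
  \E\TV\big(U(\xi)-U(\xi')\big)\leq\frac{11\tau}{100}\,.
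\]
The radial retraction is Lipschitz continuous with constant $2$, which gives the
first part of \eqref{eq_V}. By independence and \eqref{eq_m}, we have
$\E\,\ell_\xi(U)=(1-\rho)/200\geq1/400$. Moreover,
$\E\TV(U-V)\leq\frac14\E\TV(U)^2\leq1/400$. Thus \eqref{eq_sum} implies
$\E\,\ell_\xi(V)\geq1/800$.

For $Z=W$, extend $V(\xi)$ by even reflections and convolve with a radial
mollifier. This linear operation preserves the mean and does not increase $\TV$.
As $\xi$ takes finitely many values and the $\ell_a$ are continuous on $L^1$,
\eqref{eq_V} remains valid if the mollifier is narrow enough.
\end{proof}

Combining the two propositions, we arrive at our main result.

\begin{theorem}\label{thm_main}
Let $d\geq2$, and let $(N,M)$ be a stable transformation for $W$ or for $X$.
\begin{enumerate}
\item The transformation is not smooth.
\item For $A=I$ and $Y=L^2(\Omega)$, there is a $y\in Y$ such that
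$\cJ_{\alpha,y}$ does not have a Lipschitz gradient for any $\alpha$.
\end{enumerate}
Furthermore, the spaces $X_n$, $n=2,4,8,\dots$, have no uniformly stable and
uniformly smooth family of transformations.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem_normal} with $\theta_0=c_0/2$, and let
$B:=\frac12\sup_H\TV(N)$. With $V$ from Proposition~\ref{prop_images}, we use
Proposition~\ref{prop_key} for $x:=M\circ V$ and $f_a:=\ell_a\circ N$. Then
$\Delta\leq2$. By \eqref{eq_uc} and \eqref{eq_V}, we also have $\Delta\to0$ as
$\tau\to0$, uniformly in $\rho$ and $K$. Due to \eqref{eq_z} and \eqref{eq_uc},
we can therefore fix $\tau$ such that, for all $\rho$ and $K$,
\[
  \E\TV\big(N(z)-V(\xi)\big)\leq\theta+\E\TV\big(N(z)-N(x(\xi))\big)\leq c_0\,.
\]
By \eqref{eq_sum} and \eqref{eq_V}, the left-hand side $\E\,\ell_\xi(N(z))$ of
\eqref{eq_key} is then at least $c_0/2$. Next, we fix $\rho$ with
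$B\sqrt{\rho/\tau}\leq c_0/4$. Since $\sum_a\abs{f_a}\leq B$, it follows that
\begin{equation}\label{eq_final}
  \frac{c_0}4\leq\kappa\sqrt{\frac{2\rho\abs{\cA}}{\tau}}+\frac{4\Lambda}{\tau}
\end{equation}
for every $K$, for both systems, and for all $\kappa,\Lambda$ admissible in
Proposition~\ref{prop_key}.

Suppose that the transformation is smooth, and take the layer system. For any
$\eta>0$, Lemma~\ref{lem_ell} and \eqref{eq_uc} for $N'$ show that
$\kappa=\eta/K$ and $\Lambda=C_\eta/K$ are admissible. Since
$\rho\abs{\cA}=K^2/\tau$, the right-hand side of \eqref{eq_final} equals
$(\sqrt2\,\eta+4C_\eta/K)/\tau$. Choosing first $\eta$ small and then $K$ large,
we reach a contradiction. For a uniform family, all these choices are independent
of $n$, and the contradiction occurs at $n=4^J$.

Finally, suppose that the second assertion fails. The smoothness of
$\cJ_{\alpha,y}$ does not depend on $\alpha$, so that the second item of
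Lemma~\ref{lem_normal} applies. For the cell system, $\kappa=0$ and
$\Lambda=LK^{-1/2}$ are then admissible by Lemma~\ref{lem_ell}. This contradicts
\eqref{eq_final} for large $K$.
\end{proof}

The statement on families covers smoothed transformations in the spirit of
\cite{HHR}, with a smoothing parameter depending on the mesh. The theorem also
excludes a detour via sparse coefficients, which gives the following nonlinear
form of the classical result on complemented subspaces of $L^1$.

\begin{corollary}
Let $S:L^1(\mu)\to W$ be bounded and linear, for example the synthesis operator
of any bounded dictionary. Then there is no uniformly continuous map
$c:B_W\to L^1(\mu)$ with $\sup_{u\in B_W}\TV(Sc(u)-u)<1$.
\end{corollary}
\begin{proof}
Otherwise, by \eqref{eq_l1}, the maps $x\mapsto S(x\abs{x})$ and
$u\mapsto\sgn(c(u))\abs{c(u)}^{1/2}$ would form a stable and smooth
transformation, after a translation in $L^2(\mu)$.
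\end{proof}

\begin{remark}
Some condition on $M$ is necessary. If $(g_k)$ is dense in the unit sphere of
$W$, then the polynomial $N(x)=\sum_kx_k^2g_k$ maps $\ell^2$ onto $W$, and
$\TV(u)=\inf\{\norm{x}^2:N(x)=u\}$. By Theorem~\ref{thm_main}, the variable $x$
cannot be chosen to depend stably on $u$.
\end{remark}

One might still hope to tailor $N$ to the operator $A$ and to give up its
continuity in $X$, keeping only a penalty bound such as
$\TV(N(x))\leq C\norm{x}^2$. If $M$ is as regular as in \eqref{eq_l1}, this is
ruled out by

\begin{theorem}\label{thm_operator}
There is a compact linear operator $A:X\to\ell^2$ with the following property.
Let $N:H\to X$ be bounded on bounded sets, and let $M:B_W\to H$ satisfy
\[
  AN(M(u))=Au\,,\qquad\norm{M(u)-M(v)}^2\leq C\TV(u-v)
\]
for all $u,v\in B_W$. Then there is a $y\in\ell^2$ such that $\cJ_{\alpha,y}$
does not have a Lipschitz gradient for any $\alpha$.
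\end{theorem}
\begin{proof}
For $m\geq1$, take the layer system with $K=16^m$, $\tau=K^{-3}$, and
$\rho=K^{-4}$, and set $A_mv:=(\ell_a(v))_{a\in\cA}$. Lemma~\ref{lem_ell} gives
$\norm{A_mv}_2\leq4^{-m}\TV(v)$. Hence $A:=(2^mA_m)_{m\geq1}$ is compact.

Suppose that the assertion fails for some $N$ and $M$. We cut $N$ off outside a
ball containing $M(B_W)$ and use the closed graph argument of
Lemma~\ref{lem_normal}. Then $B:=\frac12\sup_H\TV(N)$ is finite, and the gradient
of $\spr{A_mN(\cdot),y}$ has Lipschitz constant $2^{-m}L\norm{y}$, with $L$
independent of $m$. Let $x:=M\circ V$, so that $\Delta\leq C\tau$, and let
$g_\xi:=\ell_\xi\circ N$. From \eqref{eq_sum}, \eqref{eq_V}, and \eqref{eq_key},
we obtain
\begin{equation}\label{eq_two}
\begin{split}
  \E\,g_\xi(x(\xi'))&=\E\,\ell_\xi(V(\xi'))\geq c_0-\tau/2\,,\\
  \E\,g_\xi(z)&\leq BK^{-1/2}+2^{1-m}LC\,.
\end{split}
\end{equation}
To compare the two, expand $g_\xi$ at $x(\xi)$. By \eqref{eq_z}, the linear terms
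have the same conditional mean. Thus, if $\nabla g_\xi$ has Lipschitz constant
$\lambda$, then
\begin{equation}\label{eq_taylor}
  \big|\E[g_\xi(z)-g_\xi(x(\xi'))\,|\,\xi]\big|\leq
  \tfrac\lambda2\,\E\big[\norm{z-x(\xi)}^2+\norm{x(\xi')-x(\xi)}^2\,\big|\,\xi\big]\,.
\end{equation}
Since $\E\sum_a(\xi_a-\rho)^2\leq\rho G=K^5$, this sum is at most
$K^6=\tau^{-2}$ outside an event of probability at most $1/K$. There, we can take
$\lambda=2^{-m}L/\tau$, and on the exceptional event we use $\abs{g_\xi}\leq B$.
Therefore, the two expectations in \eqref{eq_two} differ by at most
$2^{-m}LC+2B/K$, which is impossible for large $m$.
\end{proof}

\section{Discretized Penalties}\label{sect_discrete}

In finite dimensions, stable and smooth transformations always exist, and the
question is how their constants depend on the discretization. We consider first
the spaces $X_n$ and then weighted penalties.

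\subsection{Uniform grids}

Let $L_n$ be the infimum of all $L$ for which there are a Hilbert space $H$ and
maps $N:H\to X_n$ and $M:X_n\to H$ with $N\circ M=I$, $M(0)=0$, $N'(0)=0$, and
\[
  \norm{N'(x)-N'(\tilde x)}\leq L\norm{x-\tilde x}\,,\qquad
  \norm{M(u)-M(v)}^2\leq\TV(u-v)\,.
\]
By \eqref{eq_l1}, the analogous number for the $\ell^1$ penalty is at most $4$ in
every dimension. For total variation, we have instead the following

\begin{theorem}
There are $c,C_d>0$ such that, for $n=2,4,8,\dots$,
\[
  c\,(\log n)^{1/6}\leq L_n\leq C_d\log n\,.
\]
\end{theorem}
\begin{proof}
Let $(g_k)$ be the Haar wavelet basis of $X_n$, normalized by $\TV(g_k)=1$. By
the Poincar\'e inequality on dyadic cubes, the coefficients of $u$ on each level
have $\ell^1$-norm at most $C_d'\TV(u)$. By \eqref{eq_l1}, the map
$N(x)=\lambda\sum_kx_k\abs{x_k}g_k$ with $\lambda=2C_d'\log_2n$ and its inverse
are admissible with $L=2\lambda$.

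Conversely, any admissible pair satisfies $\TV(N(x))\leq\frac L2\norm{x}^2$ and
$\norm{M(u)}^2\leq\TV(u)$, so that $L\geq2$. We may thus assume that $n$ is
large. Let $K$ be the largest power of $4$ with $4^{2K^6}\leq n$, and take the
layer system with $\tau=K^{-1}$ and $\rho=K^{-3}$. Then $J\leq2K^6$, and hence
$X_{4^J}\subset X_n$. For $x:=M\circ V$ we have $\Delta\leq\tau$ and
$\E\norm{z}^2\leq1$. Using the first line of \eqref{eq_two}, then
\eqref{eq_taylor} with $\lambda=L/2$, and then \eqref{eq_key} with $\kappa=0$ and
$\Lambda=L/K$, we get
\[
  c_0\leq\frac\tau2+\frac{L\tau}2+\frac L4\sqrt{\frac\rho\tau}+\frac{2L}K
  \leq\frac{3L}K\,,
\]
which proves the lower bound.
\end{proof}

\subsection{Weighted and nonlocal total variation}

For a finite connected graph $\Gamma$ with edge weights $w_{pq}>0$, let
$Z_\Gamma$ be the space of functions on the vertices which vanish at one fixed
vertex, with the norm $\sum_{pq}w_{pq}\abs{u(p)-u(q)}$. This includes nonlocal
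and spatially adapted total variation. In this class, no smoothness assumption is
needed, as is shown by

\begin{theorem}\label{thm_graph}
The spaces $Z_\Gamma$ have no uniformly stable family of transformations, even if
$\Gamma$ is restricted to weighted three-dimensional grids.
\end{theorem}
\begin{proof}
Suppose that such a family exists for the grids, and apply Lemma~\ref{lem_normal}
with $\theta_0=1/100$. We first pass to arbitrary graphs. Every $\Gamma$ is a
minor of a three-dimensional grid. Hence such a grid can be partitioned into
connected sets, one for each vertex of $\Gamma$, such that each edge $pq$ is
represented by a grid edge between the corresponding sets. Give this edge the
weight $w_{pq}$, give the edges inside the sets the weight $\sum w_{pq}$, and
give all other edges a sufficiently small weight. Then the piecewise constant
extension $Q$ has norm at most $2$, and the evaluation $P$ at one point of each
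set has norm at most $1$. The maps $2PN$ and $M(Q\,\cdot/2)$ have the properties
stated in Lemma~\ref{lem_normal} for $Z_\Gamma$, uniformly in $\Gamma$ and with
$\theta\leq1/50$. We denote them again by $N$ and $M$.

Let $\gamma$ be the standard Gaussian measure on $\R^m$. The hyperplanes
$\xi^\perp$, $\xi\in\{\pm1\}^m$, divide $\R^m$ into chambers. The vertices of
$\Gamma$ are these chambers and the fixed vertex, which is joined to each chamber
$C$ with weight $\gamma(C)$. Two chambers with a common facet $F$ are joined with
weight $\tau\gamma_F$, where $\gamma_F$ is the surface integral of the Gaussian
density over $F$. Writing $[v]_F$ for the jump across $F$, we thus have
\[
  \norm{v}=\norm{v}_{L^1(\gamma)}+\tau\sum_F\gamma_F\abs{[v]_F}\,.
\]
In this proof, $\xi$ is uniformly distributed on $\{\pm1\}^m$, and $\xi'$ and
$\xi''$ arise from it by redrawing coordinates with probabilities $\tau$ and
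$\beta$, respectively. The functions $u_\xi:=\frac12\sgn\spr{\xi,\cdot}$ lie in
the unit ball. If $\xi$ and $\xi'$ differ in a fraction $\delta$ of the
coordinates, then their angle is $2\arcsin\sqrt\delta\leq\pi\sqrt\delta$. Hence
$\E\norm{u_\xi-u_{\xi'}}\leq\sqrt\tau+\tau$. Set
\[
  \bar x(\xi):=\E[M(u_{\xi'})\,|\,\xi]\,,\qquad v_\xi:=N(\bar x(\xi))\,.
\]
By \eqref{eq_uc}, we can fix $\tau$, independently of $m$, such that
$\E\norm{v_\xi-u_\xi}\leq1/25$. From \eqref{eq_noise} and
$k(1-\tau)^{2k}\leq1/\tau$, it follows that
$\E\norm{\bar x(\xi)-\bar x(\xi'')}^2\leq2\beta/\tau$. Hence we can also fix
$\beta>0$, independently of $m$, such that
$\E\norm{v_\xi-v_{\xi''}}\leq\tau/10$.

Let $\hat v_\xi$ be the truncation of $v_\xi$ to $[-\frac12,\frac12]$, and let
$q_\xi:=m^{-1/2}\int\hat v_\xi\spr{\xi,\cdot}d\gamma$. Since
$\norm{\hat v_\xi-u_\xi}_{L^2(\gamma)}^2\leq\norm{v_\xi-u_\xi}$, the
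Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_q}
  \E\,q_\xi\geq(2\pi)^{-1/2}-\tfrac15>0.19\,.
\end{equation}
On the other hand, let $\nu_F$ be a unit normal of $F$. Integration by parts
yields
\[
  q_\xi\leq\sum_F\gamma_F\,b_F(\xi)\abs{[v_\xi]_F}\,,\qquad
  b_F(\xi):=m^{-1/2}\abs{\spr{\xi,\nu_F}}\,,
\]
where $b_F\leq1$ and $\E\,b_F^2=1/m$. The small-set expansion theorem
\cite[Section~9.5]{OD} states that
$\Prob(\xi\in S,\,\xi''\in S)\leq\Prob(S)^{2/(2-\beta)}$ for all
$S\subset\{\pm1\}^m$. This is at most $\Prob(S)/2$ if $\Prob(S)\leq\eta$, for
some $\eta=\eta(\beta)>0$. We claim that every function $h\geq0$ satisfies
\[
  \E\,b_Fh\leq\E\abs{h(\xi)-h(\xi'')}+(\eta m)^{-1/2}\,\E h\,.
\]
By integration over level sets, it suffices to check this for the indicator of a
set $S$. If $\Prob(S)\leq\eta$, the first term on the right is at least
$\Prob(S)$. Otherwise, the left-hand side is at most $(\Prob(S)/m)^{1/2}$, which
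is bounded by the second term. Applying the claim to $h=\abs{[v_\xi]_F}$ and
summing over $F$, we obtain
\[
  \E\,q_\xi\leq\frac1\tau\Big(\E\norm{v_\xi-v_{\xi''}}
  +\frac{\E\norm{v_\xi}}{\sqrt{\eta m}}\Big)
  \leq\frac1{10}+\frac{\sup\norm{N}}{\tau\sqrt{\eta m}}\,.
\]
For large $m$, this contradicts \eqref{eq_q}.
\end{proof}

\section{Conclusion}\label{sect_conclusion}

The transformation approach separates sparse coefficients from sparse gradients.
The $\ell^1$ penalty can be made quadratic by a stable and smooth change of
variables, whereas total variation in two or more dimensions cannot, even
approximately and with any number of additional variables. On a fixed uniform
grid the loss is only polylogarithmic, and we have not determined its exact
exponent. Our results do not restrict methods which smooth the penalty or use an
inner minimization. We also leave open whether the unweighted space $W$ has a
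transformation which is stable but not smooth. By Theorem~\ref{thm_main}, such a
transformation would not give the denoising functional a Lipschitz gradient, and
by Theorem~\ref{thm_graph}, its construction could not extend to general weights
in three dimensions.

\end{document}
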